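\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Sequence Reconstruction for Codes Correcting Multiple Bursts of Deletions: A Trinomial Law for Long Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary codeword of length $n$ is read several times, and each read loses $t$ bursts of exactly $b\geq 2$ consecutive symbols. Lan, Sun, Yu, and Ge determined how many distinct reads identify an arbitrary binary sequence, and they raised the corresponding problem for codebooks. We study it for codes correcting $\ell-1$ such bursts. The number of reads that suffices for every such code is $N^-_{q,b}(n,\ell,t)+1$, where $N^-_{q,b}(n,\ell,t)$ is the largest possible intersection of the error balls of two codewords. Let $T_b(\ell)$ be the constant term of $(Z+b+Z^{-1})^{\ell}$. For every $q\geq 2$, our findings are the following:
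\begin{itemize}
\item \textbf{All Burst Lengths:} For fixed $b\geq 2$ and $t\geq\ell\geq 1$,
\[
N^-_{q,b}(n,\ell,t)=\frac{C_{q,b}(\ell)}{(t-\ell)!}\,n^{t-\ell}+O(n^{t-\ell-1}),
\]
where $C_{q,b}(\ell)$ is independent of $t$ and is at least $T_b(\ell)$.
\item \textbf{A Bound Uniform in the Distance:} For $b\geq 26$ and every $\ell$, we have $C_{q,b}(\ell)\leq\frac{b+25}{b-25}T_b(\ell)$. For these $b$, the exponential growth rate of $C_{q,b}(\ell)$ in $\ell$ is therefore exactly $b+2$.
\item \textbf{Exact Values:} We have $C_{q,b}(\ell)=T_b(\ell)$ whenever $b\geq 13\ell^2+300\ell$. The same equality holds when $b=2$, and when $\ell=2$ and $b\geq 6$.
\end{itemize}
Thus, for each fixed $\ell$, the problem is solved asymptotically for all sufficiently long bursts, all alphabets, and all $t\geq\ell$.
\end{abstract}

\section{Introduction}
In Levenshtein's sequence reconstruction problem \cite{Lev-IT,Lev-JCTA}, a decoder receives several distinct noisy copies of one codeword. Each copy may contain more errors than the code can correct, and the additional copies must make up the difference. Reconstruction is guaranteed precisely when the number of copies exceeds the largest intersection between the error balls of two codewords. The basic question is how fast this intersection shrinks as the code becomes stronger.

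For ordinary deletions, Levenshtein \cite{Lev-JCTA} settled the uncoded case. Gabrys and Yaakobi \cite{GY} treated binary single-deletion correcting codes, and Wang \textit{et al.} \cite{WLF} recently treated larger alphabets. For binary codes correcting $\ell-1$ deletions and channels with $t$ deletions, Pham \textit{et al.} \cite{PGK} proved that the largest intersection is
\begin{equation}\label{eq:PGK}
\binom{2\ell}{\ell}\frac{n^{t-\ell}}{(t-\ell)!}+O(n^{t-\ell-1}).
\end{equation}
The case $t=\ell$ was obtained independently by Alon \textit{et al.} \cite{ABGHK}, and Sun and Ge \cite{SG} extended (\ref{eq:PGK}) to every alphabet. The insertion counterpart is due to Sala \textit{et al.} \cite{SGSD}.

Codes correcting bursts of deletions have also been studied extensively; see \cite{SWGY,WKYD} and the references therein. Much less is known about reconstruction from such errors. Sun \textit{et al.} \cite{SXG} considered a single burst of length $b$. Lan \textit{et al.} \cite{LSYG} considered $t$ bursts and showed that, for $b\geq 2$ and $n\geq(t+1)b-1$, the largest intersection for two distinct binary sequences is
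\[
\sum_{i=0}^{t}\binom{n-tb}{i}-\binom{n-(t+1)b+1}{t}.
\]
They left the case of a proper codebook open. In this paper, we address that case and find the analogue of (\ref{eq:PGK}) for long bursts.

\subsection{Bursts of Deletions}
Let $\Sigma_q=\{0,1,\ldots,q-1\}$. A \textbf{$b$-burst-deletion} removes $b$ consecutive symbols from a sequence. For $\bx\in\Sigma_q^n$ with $n\geq tb$, the ball $\cD_{t,b}(\bx)$ consists of the results of $t$ such operations. A code \textbf{corrects $\ell-1$ bursts} if the balls of radius $\ell-1$ around its codewords are pairwise disjoint. For $t\geq\ell\geq 1$, define
\[
N^-_{q,b}(n,\ell,t):=\max\big\{|\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)|:\ \bx,\by\in\Sigma_q^n,\ \cD_{\ell-1,b}(\bx)\cap\cD_{\ell-1,b}(\by)=\emptyset\big\},
\]
and let $C_{q,b}(\ell):=\sup_{n\geq\ell b}N^-_{q,b}(n,\ell,\ell)$.

\subsection{Problem Description}
\begin{problem}[\textbf{Coded Burst-Deletion Channels}]\label{pro}
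Given $q,b\geq 2$ and $t\geq\ell\geq 1$, find the asymptotic value of $N^-_{q,b}(n,\ell,t)+1$. This is the least number of distinct reads, each affected by $t$ bursts, that guarantees reconstruction for every code correcting $\ell-1$ bursts.
\end{problem}

\subsection{Our Contributions}
Let $T_b(\ell,d)$ be the coefficient of $Z^d$ in $(Z+b+Z^{-1})^\ell$, and let
\[
T_b(\ell):=T_b(\ell,0)=\sum_{i=0}^{\lfloor\ell/2\rfloor}\binom{\ell}{2i}\binom{2i}{i}b^{\ell-2i}
\]
be the \textbf{generalized central trinomial coefficient}. Its values for $\ell=1,2,3$ are $b$, $b^2+2$, and $b^3+6b$, and $T_2(\ell)=\binom{2\ell}{\ell}$.

\begin{theorem}\label{thm:main}
Fix $q,b\geq 2$ and $t\geq\ell\geq 1$. As $n\to\infty$,
\begin{equation}\label{eq:main}
N^-_{q,b}(n,\ell,t)=\frac{C_{q,b}(\ell)}{(t-\ell)!}\,n^{t-\ell}+O(n^{t-\ell-1}).
\end{equation}
Moreover, the following holds:
\begin{enumerate}
\item $T_b(\ell)\leq C_{q,b}(\ell)\leq\sum_{i=0}^{\ell}\binom{\ell}{i}^2b^i$;
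\item if $b\geq 26$, then $C_{q,b}(\ell)\leq\frac{b+25}{b-25}\,T_b(\ell)$;
\item $C_{q,b}(\ell)=T_b(\ell)$ if $b\geq 13\ell^2+300\ell$, if $b=2$, or if $\ell=2$ and $b\geq 6$.
\end{enumerate}
\end{theorem}

The first two statements determine the leading coefficient within a factor $1+O(1/b)$, uniformly in $q$ and $\ell$. We do not prove that it equals $T_b(\ell)$ for all parameters.

As in \cite{Lev-JCTA,PGK,SG,LSYG}, we split common subsequences according to their first symbols. For ordinary deletions, a symbol that begins both centers also begins every longest common subsequence. This fails for bursts, since a burst may start up to $b-1$ positions before the first disagreement. The direct recursion then gives only the upper bound in the first statement, whose growth rate is $(1+\sqrt b)^2$. Our main observation is that the branches of this recursion cannot all be large. When one branch contributes more than the trinomial recurrence allows, it removes options from its sibling branches one step later.

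In Section \ref{sec:structure}, we make this observation precise and prove the general upper bound and the upper bounds for $b=2$ and $\ell=2$. In Section \ref{sec:lift}, we prove the lower bound and (\ref{eq:main}). In Subsection \ref{subsec:uniform}, we turn the observation into the second statement by means of a potential function. Finally, in Subsection \ref{subsec:exact}, we obtain the exact value for long bursts. There we show that extremal centers differ in exactly $\ell$ positions, and we count their common subsequences by Motzkin paths.

\section{Notations}
Throughout, $q,b\geq 2$. We write $[i,j]$ for $\{i,\ldots,j\}$, $\bx_{[i,j]}$ for $x_i\cdots x_j$, and $\bx_{>i}$ for $\bx$ without its first $i$ symbols. Length, concatenation, and Hamming distance are denoted by $|\bx|$, $\circ$, and $d_H$. Sequences may be empty.

We call $\bz$ a \textbf{descendant} of $\bx$, written $\bz\preceq\bx$, if $\bz\in\cD_{s,b}(\bx)$ for some $s\geq 0$. A set of positions can be removed by bursts exactly when each of its maximal intervals has length divisible by $b$. Hence $\bz\in\cD_{s,b}(\bx)$ if and only if $|\bx|=|\bz|+sb$ and there are integers $0\leq a_1\leq\cdots\leq a_{|\bz|}\leq s$ such that
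\begin{equation}\label{eq:embed}
z_k=x_{k+a_kb}\quad\text{for all }k\in[1,|\bz|].
\end{equation}
The next claim can be read off from (\ref{eq:embed}).

\begin{claim}\label{cla:basic}
Suppose $\bz\preceq\bx$.
\begin{enumerate}
\item If $\bz'\preceq\bx'$, then $\bz\circ\bz'\preceq\bx\circ\bx'$.
\item For $k\leq|\bz|$, the relation persists when the first $k$ symbols, or the last $k$ symbols, are removed from both sequences.
\item If $\bz$ is nonempty and $z_1\neq x_1$, then $\bz\preceq\bx_{>b}$.
\end{enumerate}
\end{claim}

\begin{claim}\label{cla:sub}
Let $\bx,\by,\by'\in\Sigma_q^n$ with $n\geq(i+d)b$. If $\cD_{i,b}(\bx)\cap\cD_{i,b}(\by')\neq\emptyset$ and $d_H(\by,\by')\leq d$, then $\cD_{i+d,b}(\bx)\cap\cD_{i+d,b}(\by)\neq\emptyset$.
\end{claim}
\begin{IEEEproof}
Take $\bz$ in the first intersection, and delete from $\by$ the positions whose deletion from $\by'$ gives $\bz$. The result differs from $\bz$ in at most $d$ places. Now repeat the following $d$ times: delete the same $b$ consecutive positions from both sequences, covering a difference if one remains.
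\end{IEEEproof}

\section{Common Descendants of Two Sequences}\label{sec:structure}
In this section, we develop the recursion on which all our upper bounds rest, and we draw its first consequences.

\begin{theorem}\label{thm:first}
For all $\ell\geq 1$, we have $C_{q,b}(\ell)\leq\sum_{i}\binom{\ell}{i}^2b^i$ and $C_{q,2}(\ell)\leq\binom{2\ell}{\ell}$. For $b\geq 6$, we have $C_{q,b}(2)\leq b^2+2$.
\end{theorem}

\subsection{Splitting at the First Mismatch}
\begin{definition}
An \textbf{instance of type $(\sigma,\tau)$}, where $\sigma,\tau\geq 0$, is a triple $(\bx,\by,L)$ with $L\geq 0$, $|\bx|=L+\sigma b$, and $|\by|=L+\tau b$. Its \textbf{count} $m$ is the number of common descendants of $\bx$ and $\by$ of length $L$. The instance is \textbf{tight} if there is no common descendant of length $L+b$.
\end{definition}

Thus $C_{q,b}(\ell)$ is the supremum of the counts of tight instances of type $(\ell,\ell)$. If $\sigma\tau=0$, then $m\leq 1$.

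Fix an instance. A \textbf{state} is a triple $(a,c,k)\in[0,\sigma]\times[0,\tau]\times[0,L]$. It describes the moment at which $k$ symbols have been produced, with $a$ bursts deleted from $\bx$ and $c$ from $\by$. We refer to $k$ as the \textbf{time}. The \textbf{residual instance} at this state is
\[
(\bx_{>k+ab},\ \by_{>k+cb},\ L-k),
\]
which has type $(\sigma-a,\tau-c)$. Let $\cS(a,c,k)$ be its set of common descendants of length $L-k$, and let $m(a,c,k)=|\cS(a,c,k)|$. If $a>\sigma$ or $c>\tau$, we set $\cS(a,c,k)=\emptyset$. Note that $\cS(a+1,c,k)$ and $\cS(a,c+1,k)$ are subsets of $\cS(a,c,k)$.

A time $k\in[1,L]$ is a \textbf{match} of $(a,c)$ if $x_{k+ab}=y_{k+cb}$, and a \textbf{mismatch} otherwise. By convention, $L+1$ is always a mismatch.

\begin{lemma}\label{lem:split}
Let $(a,c,k)$ be a state with $(a,c)\neq(\sigma,\tau)$, and let $p>k$ be the first mismatch of $(a,c)$ after $k$. Every $\bz\in\cS(a,c,k)$ can be written as $\bx_{[k+ab+1,\,j+ab]}\circ\bz'$, where either
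\begin{itemize}
\item $j\in[k,p-2]$ and $\bz'\in\cS(a+1,c+1,j)$; or
\item $j=p-1$ and $\bz'\in\cS(a+1,c,j)\cup\cS(a,c+1,j)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Take the largest $j\in[k,p-1]$ for which $\bz$ has the stated prefix. By Claim \ref{cla:basic}, $\bz'\in\cS(a,c,j)$. If $j\leq p-2$, the first symbol of $\bz'$ differs from both $x_{j+1+ab}$ and $y_{j+1+cb}$. If $j=p-1<L$, it differs from at least one of them. In both cases the last statement of Claim \ref{cla:basic} applies. If $j=L$, then $\bz'$ is empty, and it lies in the union because $(a,c)\neq(\sigma,\tau)$.
\end{IEEEproof}

A state $(a,c,k)$ is \textbf{reachable} if $\bx_{[1,k+ab]}$ and $\by_{[1,k+cb]}$ have a common descendant of length $k$. The state $(0,0,0)$ is reachable. Reachability is preserved when $a$ or $c$ is increased within its range, and when the time is advanced through a match of $(a,c)$.

\begin{lemma}\label{lem:tight}
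If $m(a,c,j)>0$ and $j<L$, then $m(a,c,j+1)>0$. Moreover, let $(a,c,k)$ be a reachable state of a tight instance. Then its residual instance is tight, and $m(a+1,c+1,j)=0$ for all $j\in[0,k-b]$.
\end{lemma}
\begin{IEEEproof}
The first assertion is the second statement of Claim \ref{cla:basic}. For the rest, a common descendant of $\bx_{>k+ab}$ and $\by_{>k+cb}$ of length $L-k+b$ would give, by concatenation, one of $\bx$ and $\by$ of length $L+b$. So the residual instance is tight. When $k\geq b$, this says that $m(a+1,c+1,k-b)=0$, and the first assertion covers smaller $j$.
\end{IEEEproof}

Consider a tight instance, and let $p$ be the first mismatch of $(0,0)$. An \textbf{exit} is a time $j\in[0,p-1]$ with $m(1,1,j)>0$, that is, a time before the first mismatch at which a burst can be deleted from both sequences. We write $\mu$ for the number of exits. Applying Lemma \ref{lem:tight} to $(0,0,p-1)$ shows that
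\[
\mu\leq b,\qquad\text{and the exits are }p-\mu,\ldots,p-1.
\]
When discussing the exits of a residual instance, we keep the times of the original instance.

\subsection{The Interaction Between Branches}
Consider a tight instance with $\sigma,\tau\geq 1$, and put
\[
e_x:=m(1,0,p-1)-m(1,1,p-1),\qquad e_y:=m(0,1,p-1)-m(1,1,p-1).
\]
Lemma \ref{lem:split} gives
\begin{equation}\label{eq:branch}
m\leq\sum_{i=1}^{\mu}m(1,1,p-i)+e_x+e_y.
\end{equation}
If $e_x$ and $e_y$ were bounded by counts of types $(\sigma-2,\tau)$ and $(\sigma,\tau-2)$, this would be the recurrence of $(Z+b+Z^{-1})^\ell$. The following definition isolates the obstruction.

\begin{definition}\label{def:side}
Let $u$ and $v$ be the first mismatches at or after time $p$ of $(1,0)$ and $(1,1)$, respectively. If $u\leq v$, the $\bx$-side is \textbf{regular}, and we set $\rho_x=g_x=0$. Otherwise it is \textbf{irregular}. In that case, let $w$ be the first mismatch of $(1,1)$ at or after time $u$, and set
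\[
\rho_x:=\min\{w-v,b\}\geq 1,\qquad g_x:=m(1,1,u-1)+\sum_{j=\max\{v,u-b\}}^{u-2}m(2,1,j).
\]
The $\by$-side, $\rho_y$, and $g_y$ are defined by exchanging $\bx$ and $\by$. Finally, let $\rho:=\max\{\rho_x,\rho_y\}$.
\end{definition}

The sum in $g_x$ has $\min\{u-v,b\}-1$ terms. Every state that occurs in (\ref{eq:branch}), in Definition \ref{def:side}, or in the next lemma is reachable, so its residual instance is tight.

\begin{lemma}\label{lem:key}
For a tight instance with $\sigma,\tau\geq 1$, the following statements hold, as do their counterparts for the $\by$-side.
\begin{enumerate}
\item $e_x\leq m(2,0,u-1)+g_x$.
\item If the $\bx$-side is irregular, the residual instance at $(1,1,u-1)$ has at most $\min\{w-u+1,b\}$ exits.
\item For $i\in[1,\mu]$, the residual instance at $(1,1,p-i)$ has at most $b-\rho$ exits. If both sides are irregular, it also has at most $i$ exits.
\end{enumerate}
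\end{lemma}
\begin{IEEEproof}
Let $\bz\in\cS(1,0,p-1)\setminus\cS(1,1,p-1)$. By Lemma \ref{lem:split}, $\bz=\bx_{[p+b,j+b]}\circ\bz'$, where either $j\leq u-2$ and $\bz'\in\cS(2,1,j)$, or $j=u-1$ and $\bz'\in\cS(2,0,j)\cup\cS(1,1,j)$. At most $m(2,0,u-1)$ sequences $\bz$ arise from $\cS(2,0,u-1)$. For all the others, $\bz'\in\cS(1,1,j)$.

If one of these had $j<v$, then the times $p,\ldots,j$ would be matches of $(1,1)$, and $\bz$ would lie in $\cS(1,1,p-1)$. Hence $j\geq v$, which is impossible on a regular side. Moreover, $m(2,1,j)=0$ for $j<u-b$, by Lemma \ref{lem:tight} applied to $(1,0,u-1)$. This proves the first statement. The second holds because the exits in question lie in $[u-1,w-1]$.

For the third statement, there is nothing to prove if $\rho=0$. Otherwise, assume by symmetry that $\rho=\rho_x$. The state $(1,1,w-1)$ is reachable: follow $(0,0)$ until time $p-1$, then $(1,0)$ until time $u-1$, and then $(1,1)$. By Lemma \ref{lem:tight}, $m(2,2,j)=0$ for $j<w-b$. On the other hand, $v>p-i$ is a mismatch of $(1,1)$. All exits of the residual instance at $(1,1,p-i)$ therefore lie in $[w-b,v-1]$, which has $b-\rho$ elements.

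If both sides are irregular, then $p$ is a match of both $(1,0)$ and $(0,1)$. Thus $p\leq L$ and $x_{p+b}=y_p\neq x_p=y_{p+b}$. It follows that $v=p$, so the exits lie in $[p-i,p-1]$.
\end{IEEEproof}

The next lemma refines the bound $\max\{b,2\}$ of \cite{SXG}.

\begin{lemma}\label{lem:one}
A tight instance of type $(1,1)$ satisfies $m\leq\max\{\mu,2\}\leq b$.
\end{lemma}
\begin{IEEEproof}
Each term on the right of (\ref{eq:branch}) is at most $1$. If both sides are regular, then $e_x=e_y=0$ by Lemma \ref{lem:key}, and $m\leq\mu$. Otherwise $v\leq L$, so $x_{v+b}\neq y_{v+b}$. Then $m(1,1,j)=0$ for all $j<p$, and $m\leq 2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:first}]
We treat the three bounds separately. In each case, the instance considered is tight.
\begin{itemize}
\item \textbf{General $b$:} The numbers $F(\sigma,\tau)=\sum_i\binom{\sigma}{i}\binom{\tau}{i}b^i$ have generating function $1/((1-X)(1-Y)-bXY)$. Hence $F=1$ when $\sigma\tau=0$, and otherwise
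\[
F(\sigma,\tau)=(b-1)F(\sigma-1,\tau-1)+F(\sigma-1,\tau)+F(\sigma,\tau-1).
\]
By (\ref{eq:branch}), $m\leq\sum_{i=2}^{\mu}m(1,1,p-i)+m(1,0,p-1)+m(0,1,p-1)$. Induction on $\sigma+\tau$ gives $m\leq F(\sigma,\tau)$.

\item \textbf{The case of $b=2$:} We show by induction that $m\leq B(\sigma,\tau):=\binom{\sigma+\tau}{\sigma}$, where $B=0$ if an argument is negative. Assume $\sigma,\tau\geq 1$, and read $m(1,1,p-2)$ as $0$ if $p=1$. If one side is regular, say the $\by$-side, then
\[
m\leq m(1,1,p-2)+m(1,0,p-1)+e_y\leq B(\sigma-1,\tau-1)+B(\sigma-1,\tau)+B(\sigma,\tau-2)=B(\sigma,\tau).
\]
Otherwise $(1,0,p)$ is reachable, so $m(2,1,p-2)=0$ when $p\geq 2$. By Claim \ref{cla:basic}, every element of $\cS(1,1,p-2)$ then starts with $x_{p+1}$, and hence $m(1,1,p-2)\leq m(1,1,p-1)$. Now (\ref{eq:branch}) gives $m\leq m(1,0,p-1)+m(0,1,p-1)\leq B(\sigma,\tau)$.

\item \textbf{The case of type $(2,2)$ and $b\geq 6$:} We use Lemmas \ref{lem:key} and \ref{lem:one}, together with $m(2,c,j)\leq 1$ and $m(a,2,j)\leq 1$. If $\rho=0$, then $m\leq b^2+2$. In general, the sum in (\ref{eq:branch}) is at most $b\max\{b-\rho,2\}$, and $e_x,e_y\leq 2b$. So $\rho\geq b-1$ gives $m\leq 6b\leq b^2$. If $1\leq\rho\leq b-2$, an irregular $\bx$-side has $e_x\leq 1+(w-u+2)+(u-v-1)\leq\rho+2$, and the same holds for the $\by$-side. Then $m\leq b(b-\rho)+2\rho+4\leq b^2$.
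\end{itemize}
This completes the proof.
\end{IEEEproof}

\section{The Intersection of Two Radius-$t$ $b$-Burst-Deletion Balls}\label{sec:lift}

\subsection{The Lower Bound}
As in the construction of \cite{PGK} for $b=1$, we modify an alternating sequence in $\ell$ places. Each modification is the single flip that Lan \textit{et al.} \cite{LSYG} used for $\ell=1$.

\begin{theorem}\label{thm:lower}
For all $\ell\geq 1$, we have $C_{q,b}(\ell)\geq T_b(\ell)$.
\end{theorem}

Let $\bx=0^b\circ1^b\circ0^b\cdots$ be the binary \textbf{$b$-cyclic sequence} of length $n$, so that $x_{i+b}=1-x_i$. For a binary sequence $\bz$ with $|\bz|\leq n$, put $\tilde z_0=0$ and $\tilde z_k=(z_k+x_k)\bmod 2$. A \textbf{break} of $\bz$ is an index $k\in[1,|\bz|]$ with $\tilde z_k\neq\tilde z_{k-1}$. Equation (\ref{eq:embed}) now reads $\tilde z_k\equiv a_k\pmod 2$, which yields the following claim. The ball size in it is due to \cite{LSYG}.

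\begin{claim}\label{cla:cyclic}
A binary sequence of length $n-sb$ lies in $\cD_{s,b}(\bx)$ if and only if it has at most $s$ breaks. In particular, $|\cD_{s,b}(\bx)|=\sum_{i=0}^s\binom{n-sb}{i}$.
\end{claim}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $K=(\ell+2)b$ and $n=(\ell+1)K$. Obtain $\by$ from $\bx$ by flipping the positions $K,2K,\ldots,\ell K$.

We first show that the balls of radius $\ell-1$ are disjoint. Let $\bz\in\cD_{\ell-1,b}(\by)$, with $z_k=y_{\pi(k)}$ and $\pi(k)=k+c_kb$ as in (\ref{eq:embed}). Modulo $2$, we have $\tilde z_k\equiv c_k+1$ if $\pi(k)$ is flipped, and $\tilde z_k\equiv c_k$ otherwise. For $k\geq 2$, define the cost of $k$ as $c_k-c_{k-1}$, plus one if $k$ is a break.

By the choice of $K$, each interval $[\pi(k-1),\pi(k)]$ contains at most one flipped position, and all flipped positions lie strictly between $\pi(1)$ and $\pi(|\bz|)$. If a flipped position is interior to this interval, then $k$ has cost at least $2$. If it is an endpoint, then $k$ has cost at least $1$, and this happens for two values of $k$. The total cost is thus at least $2\ell$, so $\bz$ has at least $\ell+1$ breaks. By Claim \ref{cla:cyclic}, $\bz\notin\cD_{\ell-1,b}(\bx)$.

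Next, for each $g\in[1,\ell]$, apply one of the following operations to $\by$:
\begin{itemize}
\item keep position $gK$, which uses no burst and creates two breaks;
\item delete one of the $b$ windows of length $b$ containing $gK$, which uses one burst and creates one break;
\item delete $[gK-b+1,gK+b]$, which uses two bursts and creates no break.
\end{itemize}
The number of ways to use $\ell$ bursts in total is the coefficient of $Z^\ell$ in $(1+bZ+Z^2)^\ell$, which is $T_b(\ell)$. Each result has exactly $\ell$ breaks, so it also lies in $\cD_{\ell,b}(\bx)$.

The breaks created for $g$ lie in $[gK-\ell b,gK+1]$, and these intervals are pairwise disjoint. The numbers of breaks in them determine the kinds of all operations. The location of a single break then determines the corresponding window. Hence the $T_b(\ell)$ results are distinct.
\end{IEEEproof}

\subsection{From Radius $\ell$ to Radius $t$}
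For $b=1$, the passage from radius $\ell$ to radius $t$ is due to Sun and Ge \cite{SG}. We need the following version for bursts.

\begin{lemma}\label{lem:lift}
For $t>\ell\geq 1$, $n\geq tb$, and $\bx,\by\in\Sigma_q^n$,
\[
|\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)|\leq|\cD_{\ell,b}(\bx)\cap\cD_{\ell,b}(\by)|\binom{n}{t-\ell}+(b+2)^{2t}n^{t-\ell-1}.
\]
\end{lemma}
\begin{IEEEproof}
Consider the instance $(\bx,\by,n-tb)$ and let $\bz\in\cS(0,0,0)$. Apply Lemma \ref{lem:split} repeatedly until $(a,c)=(t,t)$, at which point the rest of $\bz$ is a suffix of $\bx$. This takes at most $2t$ steps. In the notation of that lemma, call a step \emph{free} if $j\leq p-1-b$. A step that is not free has at most $b+1$ possible forms, namely $b-1$ with $j\in[p-b,p-2]$ and two with $j=p-1$. A free step is specified by its time $j$. Since the steps determine $\bz$, at most $(b+2)^{2t}n^{t-\ell-1}$ sequences have fewer than $t-\ell$ free steps.

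At a free step, the times $j+1,\ldots,j+b$ are matches, so the blocks deleted from $\bx$ and $\by$ are equal. Restoring $t-\ell$ such blocks gives $\bw\in\cD_{\ell,b}(\bx)\cap\cD_{\ell,b}(\by)$ with $\bz\in\cD_{t-\ell,b}(\bw)$. Finally, (\ref{eq:embed}) gives $|\cD_{t-\ell,b}(\bw)|\leq\binom{n-tb+t-\ell}{t-\ell}\leq\binom{n}{t-\ell}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Equation (\ref{eq:main})]
By Theorem \ref{thm:first}, $C_{q,b}(\ell)$ is finite, so it is attained by some pair $\bx,\by$ of length $n_0$. The upper bound follows from Lemma \ref{lem:lift} if $t>\ell$, and from the definition if $t=\ell$.

For the lower bound, let $\bw$ be the binary $b$-cyclic sequence of length $n-n_0$. By the second statement of Claim \ref{cla:basic}, the balls of radius $\ell-1$ around $\bx\circ\bw$ and $\by\circ\bw$ are disjoint. Both balls of radius $t$ contain $\big(\cD_{\ell,b}(\bx)\cap\cD_{\ell,b}(\by)\big)\circ\cD_{t-\ell,b}(\bw)$. By Claim \ref{cla:cyclic}, this set has at least $C_{q,b}(\ell)\binom{n-n_0-(t-\ell)b}{t-\ell}$ elements for large $n$.
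\end{IEEEproof}

\section{The Leading Coefficient for Long Bursts}

\subsection{An Upper Bound for Every Distance}\label{subsec:uniform}
\begin{theorem}\label{thm:uniform}
For $b\geq 26$ and all $\ell\geq 1$, we have $C_{q,b}(\ell)\leq\frac{b+25}{b-25}T_b(\ell)$. In particular, $\lim_{\ell\to\infty}C_{q,b}(\ell)^{1/\ell}=b+2$ for such $b$.
\end{theorem}

For the rest of this section, assume $b\geq 26$ and let $\theta=25/b$. We compare counts with a solution of the trinomial recurrence that varies slowly enough between neighboring types. For integers $\sigma,\tau$ with $\sigma+\tau\geq 0$, let $k=\lfloor(\sigma+\tau)/2\rfloor$ and define
\[
\Phi(\sigma,\tau):=b^{\frac{\sigma+\tau}{2}-k}\sum_{d=-k}^{k}T_b(k,d)\,\theta^{\left|d-\frac{\sigma-\tau}{2}\right|}.
\]
Note that $\Phi>0$, $\Phi(0,0)=1$, and $\Phi(k,k)\geq b^k$.

\begin{lemma}
The following relations hold:
\begin{align}
\Phi(\sigma,\tau)&=b\,\Phi(\sigma-1,\tau-1)+\Phi(\sigma-2,\tau)+\Phi(\sigma,\tau-2)&&\text{if }\sigma+\tau\geq 2;\label{eq:rec}\\
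\Phi(\sigma,\tau)&\geq 5\max\{\Phi(\sigma-1,\tau),\Phi(\sigma,\tau-1)\}&&\text{if }\sigma+\tau\geq 1.\label{eq:ratio}
\end{align}
\end{lemma}
\begin{IEEEproof}
Equation (\ref{eq:rec}) follows from $T_b(k,d)=bT_b(k-1,d)+T_b(k-1,d-1)+T_b(k-1,d+1)$. Changing one argument of $\Phi$ by one multiplies each power of $\theta$ by at most $\theta^{-1/2}=\sqrt b/5$. If $\sigma+\tau$ is odd, decreasing an argument keeps $k$ and lowers the prefactor from $\sqrt b$ to $1$, which gives (\ref{eq:ratio}). If $\sigma+\tau$ is even, the same comparison bounds both $\Phi(\sigma-1,\tau)$ and $\Phi(\sigma,\tau-1)$ by $\frac b5\Phi(\sigma-1,\tau-1)$. Then (\ref{eq:ratio}) follows from (\ref{eq:rec}).
\end{IEEEproof}

To exploit the exits lost in Lemma \ref{lem:key}, we include their number in the induction hypothesis. Let
\[
h(\mu):=\frac25+\frac{3\mu}{5b},\qquad\text{so that }h(b)=1.
\]

\begin{lemma}\label{lem:potential}
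A tight instance of type $(\sigma,\tau)\neq(0,0)$ with $\mu$ exits satisfies $m\leq h(\mu)\Phi(\sigma,\tau)$. If moreover $\sigma,\tau\geq 2$, $\mu=b$, and some side is irregular, then $m\leq\Phi(\sigma,\tau)-\frac16\Phi(\sigma-1,\tau-1)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $\sigma+\tau$, noting that the weaker bound $m\leq\Phi(\sigma,\tau)$ also holds for type $(0,0)$. If $\sigma\tau=0$, then $m\leq 1$, while $\Phi(\sigma,\tau)\geq 5$ by (\ref{eq:ratio}). For type $(1,1)$, Lemma \ref{lem:one} gives $m\leq\max\{\mu,2\}\leq h(\mu)b\leq h(\mu)\Phi(1,1)$.

Now let $\sigma,\tau\geq 1$ and $\sigma+\tau\geq 3$. Write $\Phi=\Phi(\sigma,\tau)$, $U=\Phi(\sigma-1,\tau-1)$, and $G=(g_x+g_y)/U$. The induction hypothesis gives two bounds on $E:=e_x+e_y$, the first through Lemma \ref{lem:key} and the second through (\ref{eq:ratio}):
\begin{equation}\label{eq:E}
E\leq\Phi(\sigma-2,\tau)+\Phi(\sigma,\tau-2)+GU,\qquad E\leq\Phi(\sigma-1,\tau)+\Phi(\sigma,\tau-1)\leq\tfrac25\Phi.
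\end{equation}
For $i\in[1,b]$, let $\nu_i=\min\{i,b-\rho\}$ if both sides are irregular, and $\nu_i=b-\rho$ otherwise. Since $\nu_i$ is nondecreasing, Lemma \ref{lem:key} and the induction hypothesis give
\begin{equation}\label{eq:A}
\sum_{i=1}^{\mu}m(1,1,p-i)\leq U\sum_{i=1}^{\mu}h(\nu_i)\leq\frac{\mu}{b}(b-\Lambda)U,\qquad\text{where }\Lambda:=\frac{3}{5b}\sum_{i=1}^{b}(b-\nu_i).
\end{equation}
In (\ref{eq:branch}), bound $\frac{\mu}{b}E$ by the first inequality of (\ref{eq:E}) and $(1-\frac{\mu}{b})E$ by the second. Together with (\ref{eq:rec}) and (\ref{eq:A}), this yields
\[
m\leq\frac{\mu}{b}\big(\Phi-(\Lambda-G)U\big)+\Big(1-\frac{\mu}{b}\Big)\frac25\Phi=h(\mu)\Phi-\frac{\mu}{b}(\Lambda-G)U.
\]
If both sides are regular, then $\Lambda=G=0$. It remains to show that $\Lambda-G\geq\frac16$ otherwise.

Suppose the $\bx$-side is irregular. Each $m(2,1,j)$ in $g_x$ is at most $\Phi(\sigma-2,\tau-1)\leq U/5$. By the second statement of Lemma \ref{lem:key},
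\begin{equation}\label{eq:gain}
\frac{g_x}{U}\leq h\big(\min\{w-u+1,b\}\big)+\frac{\min\{u-v,b\}-1}{5}\leq 1+\frac{\rho_x}{5}.
\end{equation}
The same holds for an irregular $\by$-side. We distinguish two cases.
\begin{itemize}
\item \textbf{Exactly one side is irregular:} Say it is the $\bx$-side. Then $\Lambda=0.6\rho$. If $\rho=b$, then (\ref{eq:gain}) gives $G\leq 1+0.2b\leq 0.43\rho$. If $\rho=w-v<b$, then, since $\frac{3}{5b}\leq 0.024$, it gives
\[
G\leq 0.424+0.024(w-u)+0.2(u-v-1)\leq 0.424+0.2(\rho-1)\leq 0.43\rho.
\]
Hence $\Lambda-G\geq 0.17\rho\geq\frac16$.
\item \textbf{Both sides are irregular:} By (\ref{eq:gain}), $G\leq 2+0.4\rho$. Since $b-\nu_i=\max\{b-i,\rho\}$, we have
\[
\Lambda\geq 0.6\max\Big\{\rho,\frac{b-1}{2}\Big\}\geq 0.4\rho+0.2\cdot 12.
\]
Hence $\Lambda-G\geq 0.4$.
\end{itemize}
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:uniform}]
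We have $T_b(\ell,d)=\frac{1}{2\pi}\int_0^{2\pi}(b+2\cos\phi)^\ell\cos(d\phi)\,\mathrm{d}\phi\leq T_b(\ell)$. By Lemma \ref{lem:potential},
\[
C_{q,b}(\ell)\leq\Phi(\ell,\ell)\leq T_b(\ell)\sum_{d\in\mathbb{Z}}\theta^{|d|}=\frac{b+25}{b-25}\,T_b(\ell).
\]
The limit follows from Theorem \ref{thm:lower} and the bounds $(b+2)^\ell/(2\ell+1)\leq T_b(\ell)\leq(b+2)^\ell$.
\end{IEEEproof}

\subsection{The Exact Value}\label{subsec:exact}
\begin{theorem}\label{thm:exact}
If $\ell\geq 1$ and $b\geq 13\ell^2+300\ell$, then $C_{q,b}(\ell)=T_b(\ell)$. Moreover, every pair attaining this value has Hamming distance exactly $\ell$.
\end{theorem}

We first dispose of pairs with larger Hamming distance.

\begin{lemma}\label{lem:stable}
Let $(\bx,\by,L)$ be a tight instance of type $(\ell,\ell)$ with $d_H(\bx,\by)>\ell\geq 1$. Then $m\leq\Phi(\ell,\ell)-\frac16b^{\ell-1}$. In particular, $m\leq b^\ell$ if $b\geq 13\ell^2+300\ell$.
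\end{lemma}
\begin{IEEEproof}
We use induction on $\ell$. If $\ell=1$ and $\mu=b$, then $m(1,1,p-b)>0$. This means $\bx_{>p}=\by_{>p}$, so $d_H(\bx,\by)\leq 1$, a contradiction. Hence $\mu<b$, and Lemma \ref{lem:one} gives $m\leq b-1$.

Let $\ell\geq 2$ and $U=\Phi(\ell-1,\ell-1)\geq b^{\ell-1}$. If $\mu<b$, then Lemma \ref{lem:potential} and (\ref{eq:rec}) give $m\leq h(b-1)\Phi(\ell,\ell)\leq\Phi(\ell,\ell)-\frac35U$. If $\mu=b$ and some side is irregular, the second assertion of Lemma \ref{lem:potential} applies. Otherwise, by (\ref{eq:branch}), Lemma \ref{lem:key}, and (\ref{eq:rec}),
\[
\Phi(\ell,\ell)-m\geq\sum_{i=1}^{b}\big(U-m(1,1,p-i)\big),
\]
where every summand is nonnegative. These $b$ residual instances consist of the suffixes of $\bx$ and $\by$ starting at positions $p+1,\ldots,p+b$. If $\bx$ and $\by$ differ at one of these positions, the corresponding instance has at most one exit, so its summand is at least $(1-h(1))U\geq U/2$. If they do not, each residual pair has Hamming distance at least $d_H(\bx,\by)-1>\ell-1$. Then each summand is at least $\frac16b^{\ell-2}$ by the induction hypothesis. This proves the first assertion.

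For the second, expanding $(b+(Z+Z^{-1}))^\ell$ gives
\[
\frac{\Phi(\ell,\ell)}{b^\ell}\leq 1+\frac{2\ell\theta}{b}+\sum_{i\geq 2}\frac{(2\ell/b)^i}{i!}\leq 1+\frac{50\ell+2\ell^2e^{2\ell/b}}{b^2}\leq 1+\frac{300\ell+13\ell^2}{6b^2}\leq 1+\frac{1}{6b},
\]
where we used $e^{2\ell/b}\leq e^{1/150}<13/12$.
\end{IEEEproof}

For the remaining pairs we use lattice paths. Consider an instance of type $(\ell,\ell)$ with $|\bx|=|\by|=n$. An \textbf{alignment} is a path from $(0,0)$ to $(n,n)$ consisting of $\ell$ steps $\mathsf X=(b,0)$, $\ell$ steps $\mathsf Y=(0,b)$, and diagonal steps $(1,1)$. A diagonal step may end at $(i,j)$ only if $x_i=y_j$, and it then \textbf{spells} this symbol. By (\ref{eq:embed}), the sequences spelled by alignments are exactly those counted by $m$.

The \textbf{height} of $(i,j)$ is $(i-j)/b$. Let $m^+$ be the number of sequences spelled by alignments whose height is always at least $-1$. An \textbf{excursion} is a part of an alignment that leaves height $0$ at its first step and first returns at its last step. Its \textbf{size} is its number of $\mathsf X$-steps. An excursion of size at least $2$ reaches height $2$ or $-2$.

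The number $T_b(\ell)$ counts the walks of length $\ell$ from $0$ to $0$ with steps $+1$, $-1$, and $b$ kinds of step $0$. Let $M_b(\ell)$ count those that stay nonnegative, that is, the $b$-colored Motzkin paths. Then $b^\ell\leq M_b(\ell)\leq T_b(\ell)$. Put $f_1=f_1^+=b$, and put $f_k=2M_b(k-2)$ and $f_k^+=M_b(k-2)$ for $k\geq 2$. Cutting a walk at its visits to $0$ gives
\begin{equation}\label{eq:motzkin}
T_b(\ell)=\sum_{k_1+\cdots+k_r=\ell}\ \prod_{g=1}^rf_{k_g},\qquad M_b(\ell)=\sum_{k_1+\cdots+k_r=\ell}\ \prod_{g=1}^rf^+_{k_g},
\end{equation}
where the sums run over all compositions of $\ell$ into positive parts.

\begin{lemma}\label{lem:excursion}
If $b\geq 13\ell^2+300\ell$, every tight instance of type $(\ell,\ell)$ satisfies $m\leq T_b(\ell)$ and $m^+\leq M_b(\ell)$.
\end{lemma}
\begin{IEEEproof}
We prove both bounds together by induction on $\ell$, the case $\ell=0$ being trivial. By Lemma \ref{lem:stable}, we may assume $d_H(\bx,\by)\leq\ell$. For each sequence $\bz$ being counted, choose an alignment that spells $\bz$ and has as many excursions as possible. When bounding $m^+$, make this choice among the alignments of height at least $-1$.

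\smallskip
\textbf{Step 1: Locating the excursions.} Suppose the $g$-th excursion has size $k_g$ and runs from $(s_g,s_g)$ to $(s'_g,s'_g)$. Then $\bx$ and $\by$ differ in at least $k_g$ positions of $[s_g+1,s'_g]$. Otherwise, by Claim \ref{cla:sub} with $i=0$, these two substrings would have a common descendant after $k_g-1$ bursts, contradicting tightness. The intervals are disjoint and $\sum_gk_g=\ell\geq d_H(\bx,\by)$. So the $g$-th interval contains exactly $k_g$ differing positions, namely those of ranks $i_g+1,\ldots,i_g+k_g$, where $i_g=k_1+\cdots+k_{g-1}$.

From now on, fix the composition $(k_1,\ldots,k_r)$. Let $\by^{(g)}$ agree with $\by$ at these $k_g$ positions and with $\bx$ elsewhere. This sequence does not depend on $\bz$. The instance $(\bx,\by^{(g)},n-k_gb)$ is tight, by Claim \ref{cla:sub} with $i=k_g-1$ and $d=\ell-k_g$.

\smallskip
\textbf{Step 2: Separating the excursions.} Extending the $g$-th excursion by diagonal steps on both sides gives an alignment of $\bx$ and $\by^{(g)}$. Let $\bz^{(g)}$ be the sequence it spells. Viewing symbols as integers, we claim that
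\begin{equation}\label{eq:telescope}
z_j=x_j+\sum_{g=1}^r\big(z^{(g)}_{j+i_gb}-x_{j+i_gb}\big)\qquad\text{for }j\in[1,n-\ell b].
\end{equation}
Let $\bw^{(0)}=\bx$. For $g\geq 1$, let $\bw^{(g)}$ be the sequence spelled up to the end of the $g$-th excursion, followed by $\bx_{>s'_g}$. Then $\bw^{(r)}=\bz$. The sequences $\bw^{(g)}$ and $\bw^{(g-1)}$ share their first $s_g-i_gb$ symbols, after which they continue with $\bz^{(g)}_{>s_g}$ and $\bx_{>s_g}$, respectively. Also, $\bz^{(g)}$ and $\bx$ share their first $s_g$ symbols. Hence the $g$-th summand equals $w^{(g)}_j-w^{(g-1)}_j$, which proves (\ref{eq:telescope}). In particular, $\bz^{(1)},\ldots,\bz^{(r)}$ determine $\bz$.

\smallskip
\textbf{Step 3: Counting one excursion.} Fix $g$, and write $k=k_g$ and $\by'=\by^{(g)}$. If $k=1$, there are at most $b$ choices for $\bz^{(g)}$ by Lemma \ref{lem:one}. Now let $k\geq 2$, and suppose the excursion has positive heights. Let $p$ be the first position at which $\bx$ and $\by'$ differ. Let $u\geq p$ be the least index with $u+b>n$ or $x_{u+b}\neq y'_u$. Neither $p$ nor $u$ depends on $\bz$, and $s_g<p$.

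The first $\mathsf Y$-step of the excursion starts at some point $(j+ab,j)$ with $a\geq 2$. Up to that point, the excursion spells $\by'_{[s_g+1,j]}$. Suppose $j<u$. Starting from $(s_g,s_g)$, we could instead move diagonally until both coordinates equal $\min\{j,p-1\}$, take $\mathsf X$, move diagonally to $(j+b,j)$, take $\mathsf Y$, and then take $\mathsf X$ another $a-1$ times. This spells the same sequence, uses no negative height, and rejoins the excursion at $(j+ab,j+b)$. It also visits height $0$ at $(j+b,j+b)$, which contradicts the choice of the alignment.

Therefore $j\geq u$. The symbol $y'_u$ is then spelled before the first $\mathsf Y$-step, and by the definition of $u$ this happens at height at least $2$. We reroute the part preceding this diagonal step as follows: move diagonally to $(p-1,p-1)$, take $\mathsf X$, move diagonally to $(u-1+b,u-1)$, and take the remaining $\mathsf X$-steps of that part. This changes neither $\bz^{(g)}$ nor the number of excursions. Immediately after its second $\mathsf X$-step, and before any $\mathsf Y$-step, the excursion now visits
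\[
P=(u-1+2b,\ u-1).
\]

Next, reverse $\bx$ and $\by'$ and exchange their roles. This operation preserves heights and interchanges $\mathsf X$ and $\mathsf Y$. The same argument gives a point $Q$ of height $2$, depending only on $\bx$ and $\by'$, through which the excursion can be rerouted. After $Q$ there are exactly two $\mathsf Y$-steps and no $\mathsf X$-step. This second rerouting changes only steps after the last $\mathsf X$-step, so the excursion visits $P$ and then $Q$.

The part of $\bz^{(g)}$ spelled before $P$ is a fixed prefix of $\by'$, and the part spelled after $Q$ is a fixed suffix of $\bx$. The substrings of $\bx$ and $\by'$ between $P$ and $Q$ form an instance of type $(k-2,k-2)$. It is tight because $(\bx,\by',n-kb)$ is tight. Between $P$ and $Q$ the excursion has height at least $1$, that is, at least $-1$ relative to $P$. By the induction hypothesis for $m^+$, there are at most $M_b(k-2)$ choices for $\bz^{(g)}$.

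By symmetry, the same bound holds for negative excursions of size $k\geq 2$, and these do not occur when we bound $m^+$. Thus $\bz^{(g)}$ has at most $f_k$ possible values when bounding $m$, and at most $f_k^+$ when bounding $m^+$. Summing over all compositions and using Step 2 and (\ref{eq:motzkin}) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
The value of $C_{q,b}(\ell)$ follows from Lemma \ref{lem:excursion} and Theorem \ref{thm:lower}. A tight pair has Hamming distance at least $\ell$ by Claim \ref{cla:sub}. If the distance is larger and $\ell\geq 2$, Lemma \ref{lem:stable} gives $m\leq b^\ell<T_b(\ell)$. If it is larger and $\ell=1$, the base case of that lemma gives $m\leq b-1<T_b(1)$.
\end{IEEEproof}

Equation (\ref{eq:main}) and Theorems \ref{thm:first}, \ref{thm:lower}, \ref{thm:uniform}, and \ref{thm:exact} together establish Theorem \ref{thm:main}.

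\section{Conclusion}
We have studied the number of reads needed when a code corrects $\ell-1$ bursts of $b$ deletions and the channel introduces $t\geq\ell$ of them. Over every alphabet, the largest intersection of two error balls is asymptotic to $T_b(\ell)n^{t-\ell}/(t-\ell)!$ when $b\geq 13\ell^2+300\ell$, when $b=2$, and when $\ell=2$ and $b\geq 6$. For $b\geq 26$ and arbitrary $\ell$, the same expression is asymptotically correct within a factor $\frac{b+25}{b-25}$. Two questions related to Problem \ref{pro} remain open:
\begin{itemize}
\item Does $C_{q,b}(\ell)=T_b(\ell)$ hold for all $q,b\geq 2$ and $\ell\geq 1$? For $3\leq b\leq 25$, the theorems above do not determine even the growth rate in $\ell$.
\item What are the lower-order terms of $N^-_{q,b}(n,\ell,t)$ for $t>\ell\geq 2$?
\end{itemize}

\end{document}
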